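\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\Span}{Span}

\title{Uniqueness of Group Sparse Coding:\\
A Pigeonhole Proof of the Block ACS Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{The Block ACS Theorem}

Let $A=[A_1,\dots,A_K]$ be a dictionary with blocks
$A_i\in\R^{P\times\alpha}$. A code for $A$ is a matrix
$\ba\in\R^{K\alpha\times\beta}$, cut into $K$ blocks of size
$\alpha\times\beta$. Its non-zero blocks are \emph{active}, and $\ba$ is
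\emph{$s$-block-sparse} if at most $s$ blocks are active. For instance,
with $\alpha=2$, $\beta=1$ and $K=4$, the code $[0,0,5,0,0,0,1,7]^T$ is
$2$-block-sparse, its second and fourth blocks being active. The dictionary
satisfies block $2s$-RIP~\cite{eldar} with constant $\delta$ if
\[
(1-\delta)\|\bx\|^2\le\|A\bx\|^2\le(1+\delta)\|\bx\|^2
\]
for all $2s$-block-sparse $\bx\in\R^{K\alpha}$. We give a short proof of
the following result of Kong and Lucey~\cite{kong}.

\medskip
{\it The block ACS theorem:}
Let $1\le s<K$, and let $A$ satisfy block $2s$-RIP with $\delta<1$. Let
$B=[B_1,\dots,B_K]$ be any matrix of the same size as $A$. Suppose that for
every $s$-block-sparse $\ba$ there is an $s$-block-sparse $\bb$ with
\begin{equation}
A\ba=B\bb. \label{eq:hyp}
\end{equation}
Then there are a permutation matrix $P_\pi$ and an invertible block diagonal
matrix $D$, with $\alpha\times\alpha$ blocks, such that
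\begin{equation}
A=B(P_\pi\otimes I_\alpha)D. \label{eq:concl}
\end{equation}

In words, the measurements determine the dictionary up to the order of its
blocks and a change of basis inside each block. The condition $s<K$ appears
in the proof in~\cite{kong} rather than in the statement. It cannot be
dropped: if $s=K$, then $B=AM$ satisfies the hypothesis for every
invertible $M$.

The case $\alpha=1$ is the ACS theorem of Hillar and Sommer~\cite{hillar},
which strengthens a result of Aharon, Elad and Bruckstein~\cite{aharon}.
Following Hillar and Sommer, the proof in~\cite{kong} builds a bijection
between the supports of the two dictionaries, and then descends from $s$ to
$1$ by induction, intersecting spans at each level. For $\alpha=1$,
Garfinkle and Hillar~\cite{garfinkle} replace this descent by a count of
incidences in a hypergraph of supports, and isolate a column by intersecting
the family of spans in which it occurs. Theirs is the closest earlier
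argument, and it also handles noise and incomplete families of supports,
which we do not treat. The recent results for $\alpha=1$
in~\cite{nelson,peng,squires} assume a spark or RIP-type condition on $B$ as
well as on $A$.

Our proof needs no induction, no bijection between supports and no lemma on
intersections of spans. If a block of $A$ is missing from $B$, one
application of the pigeonhole principle exhibits a single support on which
Equation~\ref{eq:hyp} fails.

\section{Pigeonhole Proof of the Theorem}

We may take $\beta=1$: pad a sparse vector with $\beta-1$ zero columns, and
keep the first column of Equation~\ref{eq:hyp}. The RIP is used only through
the following consequence, obtained by applying it to $\bx-\bx'$. For
$s$-block-sparse $\bx$ and $\bx'$,
\begin{equation}
A\bx=A\bx'\quad\Longrightarrow\quad\bx=\bx'. \label{eq:unique}
\end{equation}

The case $s=2$, $\alpha=1$ shows the idea, although the proof does not rely
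on it. Fix $i$, and suppose that each of the $K-1$ planes spanned by $A_i$
and another column of $A$ is also spanned by two columns of $B$. Any two of
these planes meet only in the line through $A_i$. So if no column of $B$
spans that line, $B$ needs $2(K-1)>K$ columns. A count of this kind is the
inductive step in Kruskal's permutation lemma~\cite{kruskal};
see~\cite{lovitz} for a version with subspaces. We reach every $s$ at once
by choosing the right support. To find it we expand columns of $B$ in the
dictionary $A$. Expansions in the opposite direction are used for a matching
argument in~\cite{peng}.

Write $[K]=\{1,\dots,K\}$. For $\mS\subseteq[K]$, let $A_\mS$ and $B_\mS$ be
the submatrices formed by the blocks indexed by $\mS$, and let $\Span$
denote the column space.

\medskip
{\it Proposition:}
Let $1\le s<K$ and let $A$ satisfy Equation~\ref{eq:unique}. Suppose that
for every $s$-element $\mS\subseteq[K]$ there is an $s$-element
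$\mT\subseteq[K]$ such that the columns of $B_\mT$ form a basis of
$\Span A_\mS$. Then each $\Span A_i$ equals some $\Span B_j$.

\begin{proof}
Suppose this fails for $i$. Then in each block $B_j$ of rank $\alpha$ we can
choose a column $\bv_j\notin\Span A_i$. Take $K-1$ boxes, labelled by the
indices $k\ne i$. Whenever $\bv_j=A\bc_j$ for an $s$-block-sparse $\bc_j$,
this code has an active block $k\neq i$. Choose one such $k$ and put $j$ in
box $k$. All other $j$ are left out.

Let $\mR$ be the set of labels of the $s-1$ emptiest boxes, with ties broken
arbitrarily. Since $s<K$, the number of indices in these boxes is at most
\begin{equation}
(s-1)\,\frac{K}{K-1}<s. \label{eq:count}
\end{equation}

Now take $\mS=\mR\cup\{i\}$ and the corresponding $\mT$. For each $j\in\mT$,
the block $B_j$ has rank $\alpha$ and $\bv_j\in\Span A_\mS$. So $\bc_j$
exists, and by Equation~\ref{eq:unique} all its active blocks lie in $\mS$.
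Hence all $s$ elements of $\mT$ were put in boxes labelled by $\mR$, which
contradicts Equation~\ref{eq:count}.
\end{proof}

{\it Proof of the block ACS theorem:}
We first verify the hypothesis of the Proposition, using the Vandermonde
argument of~\cite{hillar}. Fix $\mS$ with $|\mS|=s$, and consider
\begin{equation}
\by_t=A_\mS\,[1,t,\dots,t^{s\alpha-1}]^T,\qquad t=1,2,\dots
\label{eq:samples}
\end{equation}
The columns of $A_\mS$ are independent by Equation~\ref{eq:unique}, so by
the Vandermonde determinant any $s\alpha$ of the $\by_t$ form a basis of
$\Span A_\mS$. By Equation~\ref{eq:hyp}, each $\by_t$ lies in one of the
finitely many spaces $\Span B_\mT$ with $|\mT|=s$. One of these spaces
therefore contains $s\alpha$ of the $\by_t$, and so contains $\Span A_\mS$.
As $B_\mT$ has only $s\alpha$ columns, they form a basis of $\Span A_\mS$.

The Proposition now gives a map $\pi:[K]\to[K]$ with
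$\Span A_i=\Span B_{\pi(i)}$. By Equation~\ref{eq:unique} the spaces
$\Span A_i$ are distinct, so $\pi$ is a permutation. Write
$A_i=B_{\pi(i)}D_i$. The $\alpha\times\alpha$ matrix $D_i$ is invertible
because $A_i$ has rank $\alpha$. Let $D=\operatorname{diag}(D_1,\dots,D_K)$,
and let the $i$-th column of $P_\pi$ be the $\pi(i)$-th standard basis
vector of $\R^K$. Then these $K$ identities are
Equation~\ref{eq:concl}.\hfill$\square$

\medskip
The same argument gives two further facts.

\medskip
{\it Remark 1 (finitely many samples):}
In Equation~\ref{eq:samples} it is enough to take
$t\le(s\alpha-1)\binom{K}{s}+1$. So Equation~\ref{eq:hyp} is needed only for
a finite list of codes that is independent of $A$ and $B$. Each code on the
list has exactly $s$ active blocks, so the theorem also holds if its
hypothesis is imposed only on such codes.

\medskip
{\it Remark 2 (larger dictionaries):}
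If $B$ has $L$ blocks with $K\le L<2K-s$, then each $\Span A_i$ still equals
some $\Span B_j$. Only Equation~\ref{eq:count} has to be replaced. If the
$s-1$ emptiest boxes hold at least $s$ indices, one of them holds at least
two. Then so does each of the other $K-s$ boxes, and $L\ge s+2(K-s)=2K-s$.

For $s\ge2$ this bound is sharp, whatever $A$ is. The dictionary
\[
B=[A_2,\dots,A_K,\;A_1+A_s,\dots,A_1+A_K]
\]
has $2K-s$ blocks, and by Equation~\ref{eq:unique} none of them spans
$\Span A_1$. Yet it satisfies Equation~\ref{eq:hyp}. This is clear for
supports that avoid $1$. An $s$-element support that contains $1$ also
contains some $k\ge s$, and replacing $A_1$ by $A_1+A_k$ leaves its span
unchanged.

\end{document}
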